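\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Nh}{\mathcal{N}_h}

\begin{document}

\title{A Short Existence Proof for Smoothed Likelihood Estimation in
Conditional Independence Multivariate Finite Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Hunter proved that the penalized smoothed Kullback-Leibler criterion for
a finite mixture of product densities has a minimizer. We give a one-page proof
of their theorem. The minimizer is built from weak limits of the square roots of
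the marginal densities, and Jensen's inequality controls the nonlinear smoother
in the limit. The argument uses no iterative algorithm, treats the population
and finite-sample problems together, and does not require the kernel to be
smooth or bounded away from zero.

\medskip\noindent
\textbf{AMS Subject Classification:} 62G05; 62H30
\end{abstract}

\section{Introduction}

Maximum smoothed likelihood is a standard way to fit a multivariate finite
mixture without parametric assumptions on its components.
\citet{levine2011} introduced it for this purpose. They combined the EM-like
iteration of \citet{benaglia2009} with the nonlinear smoothing operator of
\citet{eggermont1995} and \citet{eggermont1999}, and obtained an algorithm that
improves an explicit criterion at every step. \citet{zhu2016} recast the
criterion as a penalized smoothed Kullback-Leibler divergence and proved that
its minimum is attained. The subject of this paper is that existence theorem,
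their Theorem~4.6. (Numbered results are quoted from arXiv versions throughout.)

In the model, an observation in $\bR^r$ comes from one of $m$ subpopulations,
within each of which its coordinates are independent. Its density is therefore
\begin{equation}\label{eq:model}
g(\bx)=\sum_{j=1}^m\lambda_j\prod_{k=1}^r f_{j,k}(x_k).
\end{equation}
The number $m$ is given, while the positive weights $\lambda_j$ and the
univariate densities $f_{j,k}$ are to be estimated. Identifiability, studied by
\citet{hall2003} and \citet{allman2009}, will play no part here.

The proof of \citet{zhu2016} runs through the nonlinearly smoothed
majorization-minimization (NSMM) algorithm. One step of the algorithm is applied
to every term of a minimizing sequence. A descent inequality shows that the new
sequence is still minimizing, and bounds on the derivatives of the kernel show
that it is equicontinuous. The Arzel\`a-Ascoli theorem supplies a limit, a
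semicontinuity lemma shows that the limit is optimal, and a fixed-point argument
shows that it has product form. We know of no other proof for
model~\eqref{eq:model}; the recent asymptotic study of \citet{duroy2025} refers
to this one. The work closest in method to ours is Theorem~3.2 of
\citet{shen2018}, on a univariate mixture with a single unknown component. It
uses weak compactness in $L^2$, but with the mixing weight held fixed and with
a bound on the $L^2$ norm of the unknown density imposed as a constraint.

The problem of Zhu and Hunter has no such bound. However, the square root of any
density has $L^2$ norm one, and we show that a weak limit of square roots is
already as good as the sequence it comes from. Nothing has to be smoothed
first, so the algorithm drops out of the proof. The tools are classical.
Square roots of densities were used in penalized likelihood estimation by
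\citet{good1971}, and Hilbert space existence arguments by
\citet{demontricher1975}. Bounding a logarithmic integral by linear functionals
is a standard route to the semicontinuity of entropy
\citep[Section~2.3]{simon2005}. From Zhu and Hunter we keep three elementary
steps, all carried out in full below: rescaling to total mass one, applying
Fatou's lemma to the outer integral, and splitting a component when another
one vanishes.

\section{Restating the Estimation Problem}

We work with an arbitrary probability measure $\mu$. It may be the population
distribution or the empirical distribution of a sample.

\subsection{Setup and Notation}

Let $I=[a,b]$ with $a<b$, let $\Omega=I^r$, and let $\mu$ be a probability
measure on $\Omega$. All functions are taken to be measurable. We ask two things
of the kernel $s_h$ on $I\times I$:
\begin{enumerate}
\item[(C1)] $\int s_h(u,z)\dif u=1$ for every $z\in I$.
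\item[(C2)] $0\le s_h\le M_2$ for some constant $M_2$.
\end{enumerate}
Fix $c$ with $0<c\le(b-a)^{-r}$. We call $\be=(e_1,\dots,e_m)$
\emph{admissible} if, for every $j$,
\begin{enumerate}
\item[(C3)] $e_j(\bx)=\lambda_j\prod_{k=1}^r f_{j,k}(x_k)$, where $\lambda_j>0$
and the $f_{j,k}$ are positive densities on $I$;
\item[(C4)] $e_j(\bx)\ge c\int e_j$ for every $\bx\in\Omega$.
\end{enumerate}
Any product of positive integrable functions of the separate coordinates has the
form (C3), once its factors are normalized. Positive constants satisfy (C3) and
(C4), so admissible tuples exist. Since $\int e_j=\lambda_j$, condition (C4)
gives
\begin{equation}\label{eq:floor}
\prod_{k=1}^r\inf_I f_{j,k}\ge c
\qquad\text{and}\qquad
f_{j,k}\ge c\,(b-a)^{r-1},
\end{equation}
the latter by integrating out all coordinates but the $k$th.

The nonlinear smoother acts on a function $f$ on $I$, or a function $e$ on
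$\Omega$, by
\begin{align*}
(\Nh f)(z)&=\exp\int_I s_h(u,z)\log f(u)\dif u,\\
(\Nh e)(\bx)&=\exp\int_\Omega\Bigl[\prod_{k=1}^r s_h(u_k,x_k)\Bigr]
\log e(\bu)\dif\bu,
\end{align*}
with $\Nh0=0$. Because $s_h(\cdot,z)$ is a density, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
(\Nh f)(z)\le\int s_h(u,z)f(u)\dif u\le M_2\int f.
\end{equation}
If $e(\bx)=\lambda\prod_k f_k(x_k)$ with $\lambda\ge0$ and positive integrable
$f_k$, then (C1) and Fubini's theorem yield
\begin{equation}\label{eq:product}
(\Nh e)(\bx)=\lambda\prod_{k=1}^r(\Nh f_k)(x_k).
\end{equation}

\subsection{Main Optimization Problem}\label{sec:problem}

The problem is to minimize
\begin{equation}\label{eq:L}
L(\be)=-\int\log\Bigl[\sum_{j=1}^m\Nh e_j\Bigr]\dif\mu+\sum_{j=1}^m\int e_j
\end{equation}
over admissible $\be$. Each value $L(\be)$ is finite, since
$c\lambda_j\le\Nh e_j\le M_2^r\lambda_j$.

This contains both problems of \citet{zhu2016}, which are posed under their
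assumptions (i) through (vi). Their (iii) and (iv) include (C1) and (C2), along
with a bound $s_h\ge M_1(h)>0$; integrating this bound shows that
$M_1(h)\le(b-a)^{-1}$. Their constraints on $\be$ are (ii) and (vi), which are
exactly (C3) and (C4) with $c=M_1(h)^r$. Their (i), on the target density, and
(v), on the derivatives of the kernel, will not be needed. Their finite-sample
criterion $l_{\mathrm{discrete}}$ is $L$ with $\mu$ the empirical distribution.
Their population criterion is
\begin{equation*}
l(\be)=\int g\log\frac{g}{\sum_j\Nh e_j}+\sum_{j=1}^m\int e_j
=\int g\log g+L(\be),
\qquad \dif\mu=g\dif\bx.
\end{equation*}
The term $\int g\log g\in(-\infty,\infty]$ does not involve $\be$, so a
minimizer of $L$ also minimizes $l$.

Multiplying $\be$ by $t>0$ preserves admissibility. If $\sum_j\int e_j=1$, then
\begin{equation}\label{eq:scale}
L(t\be)-L(\be)=t-1-\log t\ge0.
\end{equation}
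The infimum of $L$ may therefore be taken over tuples of total mass one.

\section{A Selection Lemma}

A sequence of densities on $I$ need not have a subsequence that converges in
$L^1$. For our purpose it is enough to find one function that has no more mass
than the terms of the sequence, and whose infimum and smoothed values are in the
limit no smaller than theirs.

\begin{lemma}\label{lem:select}
Assume (C1) and (C2). Let $f^{(1)},f^{(2)},\dots$ be densities on $I$, all
bounded below by the same $\delta>0$. Then there is a positive function $f$ with
$\int f\le1$ such that, along a subsequence,
\begin{equation}\label{eq:select}
\limsup_{p\to\infty}\Bigl(\inf_I f^{(p)}\Bigr)\le\inf_I f
\qquad\text{and}\qquad
\limsup_{p\to\infty}(\Nh f^{(p)})(z)\le(\Nh f)(z)\quad\text{for all }z\in I.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:select}. Beyond elementary integration theory
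it uses one textbook fact \citep[Theorem~3.18]{brezis2011}: every bounded
sequence $\psi_p$ in $L^2$ has a subsequence that converges weakly to some
$\psi\in L^2$, meaning that $\int\varphi\psi_p\to\int\varphi\psi$ for every
$\varphi\in L^2$.

\begin{remark}
The lemma is one-sided because $\Nh$ is not weakly continuous. On $[0,1]$, the
densities $f^{(p)}(u)=1+\frac12\operatorname{sgn}\sin(2\pi pu)$ converge weakly
to $1$, while their logarithms converge weakly to $\log(\sqrt3/2)$. Hence
$\Nh f^{(p)}\to\sqrt3/2$, although $\Nh1=1$. In particular, the weak continuity
asserted in Lemma~3.1 of \citet{shen2018} cannot take the place of
Lemma~\ref{lem:select}.
\end{remark}

\section{Existence of a Solution to the Minimization Problem}

We apply Lemma~\ref{lem:select} to each of the $mr$ marginals of a minimizing
sequence and multiply the resulting functions together, so that the product form
holds by construction. Any loss of mass in the limit is harmless: it lowers the
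second term of \eqref{eq:L} and makes (C4) easier to satisfy.

\begin{thm}\label{thm:main}
Assume (C1) and (C2). For every probability measure $\mu$ on $\Omega$, some
admissible $\be$ minimizes $L$. In particular, under assumptions (i) through
(vi) of \citet{zhu2016}, both $l$ and $l_{\mathrm{discrete}}$ attain their
minima.
\end{thm}

The proof is in Appendix~\ref{app:main}.

We end this section with a variant that Theorem~\ref{thm:main} does not depend
on. In practice one often smooths by convolution on the whole line, where no
density has a positive lower bound. With a small change, the same argument
covers this case.

\begin{proposition}\label{prop:free}
Let $I$ be any interval of positive length, possibly $\bR$, let $\mu$ be a
probability measure on $I^r$, and assume (C1) and (C2). Then $L$ attains its
infimum over all tuples with $e_j(\bx)=\lambda_j\prod_k f_{j,k}(x_k)$, where
$\lambda_j>0$ and the $f_{j,k}$ are arbitrary densities on $I$. The minimum is
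finite if $\mu$ is an empirical distribution and
$\int s_h(u,z)\,|\log s_h(u,z)|\dif u<\infty$ for every $z$.
\end{proposition}

Here $\log0=-\infty$, $0\cdot\log0=0$ and $\exp(-\infty)=0$, and $L$ may take
the value $+\infty$. The proof is in Appendix~\ref{app:free}. The conditions on
the kernel hold on $\bR$ for convolution with a Gaussian density, or with any
bounded density of compact support.

\section{Discussion}

The existence theorem does not depend on the NSMM algorithm. The proof of
\citet{zhu2016} draws on the derivation of the update (their Section~3.1), the
sharpened descent inequality (Corollary~3.3), a lower bound on the criterion
(Lemma~4.1), the equicontinuity estimates (Lemmas~4.3 and~4.4), and
semicontinuity under uniform convergence (Lemma~4.5). Here
Lemma~\ref{lem:select} and one use of Fatou's lemma replace all of these, and
weak compactness in $L^2$ replaces the Arzel\`a-Ascoli theorem.

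Their results on the algorithm keep their own interest. For example, under their
assumptions, their Corollary~3.4 and Lemma~4.4 show that every minimizer,
including the one found here, agrees almost everywhere with a Lipschitz fixed
point of the update. Neither existence proof shows that the minimizer is unique
up to relabeling, or that the algorithm finds it.

\appendix

\section{Mathematical Proofs}

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}

\begin{proof}
The functions $\psi_p=\sqrt{f^{(p)}}$ have norm one in $L^2(I)$, and the numbers
$\beta_p=\inf_I\psi_p$ lie between $\sqrt\delta$ and $(b-a)^{-1/2}$. Pass to a
subsequence along which $\psi_p\to\psi$ weakly and $\beta_p\to\beta>0$. The set
$A=\{\psi<\beta\}$ is null, because
\[
\int_A(\psi-\beta)=\lim_{p\to\infty}\int_A(\psi_p-\beta_p)\ge0.
\]
Redefine $\psi$ to be $\beta$ on $A$, and put $f=\psi^2$. Then $f\ge\beta^2$
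everywhere, which gives the first inequality in \eqref{eq:select}. By the
Cauchy-Schwarz inequality, $\|\psi\|_2^2=\lim\int\psi\psi_p\le\|\psi\|_2$, so
$\int f\le1$.

For each $z\in I$, the function $s_h(\cdot,z)/\psi$ is bounded by $M_2/\beta$
and so belongs to $L^2(I)$. Jensen's inequality and weak convergence now give
\[
\sqrt{\frac{(\Nh f^{(p)})(z)}{(\Nh f)(z)}}
=\exp\int s_h(u,z)\log\frac{\psi_p(u)}{\psi(u)}\dif u
\le\int\frac{s_h(u,z)}{\psi(u)}\,\psi_p(u)\dif u
\longrightarrow\int s_h(u,z)\dif u=1.
\]
This is the second inequality in \eqref{eq:select}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\tau$ be the infimum of $L$ over admissible tuples. By \eqref{eq:scale},
there are admissible $\be^{(p)}$ with $L(\be^{(p)})\to\tau$ and
\[
e_j^{(p)}(\bx)=\lambda_j^{(p)}\prod_{k=1}^r f_{j,k}^{(p)}(x_k),
\qquad\sum_{j=1}^m\lambda_j^{(p)}=1,
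\]
as in (C3). Pass to a subsequence along which every $\lambda_j^{(p)}$ has a limit
$\lambda_j$; these limits sum to one. By \eqref{eq:floor},
Lemma~\ref{lem:select} applies to each of the $mr$ sequences $f_{j,k}^{(p)}$ in
turn, and its conclusions persist along further subsequences. Let $f_{j,k}$ be
the functions it provides, and set
\[
\tilde e_j(\bx)=\lambda_j\prod_{k=1}^r f_{j,k}(x_k).
\]
Then $\int\tilde e_j\le\lambda_j$. The first inequalities in \eqref{eq:floor}
and \eqref{eq:select} give $\tilde e_j\ge c\lambda_j\ge c\int\tilde e_j$ on
$\Omega$, which is (C4).

By \eqref{eq:jensen}, \eqref{eq:product} and the second inequality in
\eqref{eq:select}, at every point of $\Omega$ we have
\[
\sum_{j=1}^m\Nh e_j^{(p)}\le M_2^r
\qquad\text{and}\qquad
\limsup_{p\to\infty}\sum_{j=1}^m\Nh e_j^{(p)}\le\sum_{j=1}^m\Nh\tilde e_j.
\]
The functions $-\log\sum_j\Nh e_j^{(p)}$ are thus bounded below by a common
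constant, and Fatou's lemma gives
\begin{equation}\label{eq:fatou}
L(\tilde\be)
\le1-\int\log\Bigl[\sum_{j=1}^m\Nh\tilde e_j\Bigr]\dif\mu
\le\liminf_{p\to\infty}
\Bigl\{1-\int\log\Bigl[\sum_{j=1}^m\Nh e_j^{(p)}\Bigr]\dif\mu\Bigr\}
=\tau.
\end{equation}

Each $\tilde e_j$ with $\lambda_j>0$ satisfies (C3). If $q$ of the components
are zero, choose a nonzero one, $\tilde e_{j_0}$, and replace it and each of the
$q$ zero components by $\tilde e_{j_0}/(q+1)$. This changes neither
$\sum_j\tilde e_j$ nor, by \eqref{eq:product}, $\sum_j\Nh\tilde e_j$. The result
is an admissible tuple at which $L\le\tau$, hence a minimizer. The assertions
about $l$ and $l_{\mathrm{discrete}}$ follow from Section~\ref{sec:problem}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

\begin{proof}
Since $\log t\le t$, the value $(\Nh f)(z)$ is well defined whenever $f\ge0$ and
$s_h(\cdot,z)f$ is integrable. Relations \eqref{eq:jensen} and
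\eqref{eq:product} remain valid for nonnegative integrable functions, so $L$
never equals $-\infty$. We may assume that its infimum $\tau$ is less than
$+\infty$, as otherwise every tuple is a minimizer.

Given arbitrary densities $f^{(p)}$, pass to a subsequence along which
$\psi_p=\sqrt{f^{(p)}}$ converges weakly to $\psi$. Testing against
$\min(\psi,0)$ shows that we may take $\psi\ge0$, and $f=\psi^2$ has
$\int f\le1$ as before. By (C1) and (C2), $s_h(\cdot,z)$ is in $L^2(I)$. For
$\varepsilon>0$, the number $[\Nh(\psi+\varepsilon)](z)$ is therefore finite and
positive, and
\[
\frac{(\Nh\psi_p)(z)}{[\Nh(\psi+\varepsilon)](z)}
\le\int\frac{s_h(u,z)}{\psi(u)+\varepsilon}\,\psi_p(u)\dif u
\longrightarrow\int\frac{s_h(u,z)\,\psi(u)}{\psi(u)+\varepsilon}\dif u\le1.
\]
As $\varepsilon\downarrow0$, monotone convergence gives
$[\Nh(\psi+\varepsilon)](z)\downarrow(\Nh\psi)(z)$. After squaring, we obtain the
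second inequality in \eqref{eq:select}.

The construction in Appendix~\ref{app:main}, with the check of (C4) omitted, now
produces $\tilde\be$ satisfying \eqref{eq:fatou}. A component with integral zero
has $\Nh\tilde e_j=0$, by \eqref{eq:jensen} and \eqref{eq:product}, and may be
replaced by the zero function. Not all components are of this kind, because
$L(\tilde\be)<\infty$. Splitting a nonzero component as before yields a
minimizer.

Finally, let $\mu$ be the empirical distribution of $\bx_1,\dots,\bx_n$. Take
$\lambda_j=1/m$ and $f_{j,k}=n^{-1}\sum_i s_h(\cdot,x_{i,k})$. Under the stated
integrability condition,
\[
\log(\Nh f_{j,k})(x_{i,k})
\ge\int s_h(u,x_{i,k})\log s_h(u,x_{i,k})\dif u-\log n>-\infty
\]
for all $i$, $j$ and $k$, so $L$ is finite at this tuple.
\end{proof}

\end{document}
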